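# On Converse Representer Theorems and Local Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representer theorems describe the solutions of inverse problems through a few *atoms*, the extreme points of the level sets of the regularizer. For the total gradient variation, the atoms are indicator functions. We prove that in dimension at least two this example is isolated among all regularizers $\int F(D^ku)$ with $F$ convex, coercive and of polynomial growth. Unless $F$ splits over the channels or defines a scalar total variation, a generic Sobolev function is an atom. Neither strict convexity nor homogeneity is assumed. It follows that sums of scalar total variations are the only such regularizers with a spline representer theorem. We also prove that the atoms of the total generalized variation are dense. Finally, for two standard norms, solutions with analytic measurements keep a pointwise sparsity that atoms need not have.

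## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded convex open set, with $d\ge2$, and let $V$ be a finite dimensional Euclidean space. A signal $u:\Omega\to V$ is observed through $\Phi u=(\int_\Omega\varphi_i\cdot u)_{1\le i\le m}$, where the *kernels* $\varphi_i$ are bounded. We study the problem

$$\min_u R(u)\quad\text{s.t.}\quad\Phi u=y,\qquad\text{where}\quad R(u)=\int_\Omega F(D^ku),\tag{$\mathcal P$}$$

with $k\ge1$ and $F$ convex. Any minimizer of a penalized functional $f(\Phi u)+R(u)$ solves $(\mathcal P)$ for some $y$. We ask which integrands $F$ force the solutions to be simple when $m$ is small.

**Representer theorems and splines.** Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss [6] showed that, under mild assumptions, some solution is a convex combination of $m$ atoms, up to the invariances of $R$. Bredies and Carioni [7] obtained a similar result. The principle becomes concrete once the atoms are known.

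For $R(u)=\|Lu\|_{\mathcal M}$ with $L$ surjective, the atoms are Green functions, and one recovers the spline theorems of [15, 21]. The gradient is not surjective, but the atoms of the total gradient variation are still explicit: they are indicators of simple sets [16, 4]. This led to the explanation of staircasing in [6], and to the program of finding the atoms of other regularizers.

**Atoms of other regularizers.** For the nuclear norm of the Hessian, the piecewise affine atoms are dense among all atoms [2, 3], and the cone $(1-|x|)_+$ is also an atom [3]. For vector-valued total variations, Bredies, Iglesias and Walter [9] showed that the atoms take two values when the channels decouple. For coupled norms they found piecewise constant atoms with more values, and they proved that $x/|x|$ is an atom for the Frobenius norm in the plane. The atoms of the total generalized variation [10] were asked for in [7] and determined on an interval in [17]. To our knowledge, no classification of integrands was available.

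**Convex sets with many extreme points.** Johansen [18] and Bronshtein [11] proved that extremal convex functions are dense in dimension at least two. Their theorem is the closest precedent for the phenomenon described here. The use of Baire's theorem to produce extremal functions is classical for differential inclusions [12]. There one works in a weak topology, and the derivative of a generic function is pointwise extremal. We work in the norm topology, where this need not hold. Rigidity is instead transmitted along thin chains, which recall Farmer's description of extreme Lipschitz functions [14].

**Contributions.** Theorem 1 is a dichotomy covering every order, every number of channels and every coercive convex integrand of polynomial growth. For strictly convex norms it is elementary. Its content lies in integrands with large flat faces, such as polyhedral or nuclear norms, which are the ones used to promote sparsity. Corollary 2 deduces a converse to the staircasing theorem of [6]. Theorem 2 treats the total generalized variation by a different mechanism. Theorem 3 identifies a sparsity property of solutions that does not come from extremality.

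## 2 Notation and Preliminaries

**Tensors.** Let $W$ and $U$ be the spaces of $V$-valued symmetric multilinear maps on $\mathbb R^d$ of orders $k$ and $k-1$, so that $U=V$ if $k=1$. They are spanned by the tensors $b\otimes n^k$ and $b\otimes n^{k-1}$, with $b\in V$ and $n\in\mathbb R^d$. Inserting $\tau\in\mathbb R^d$ in one slot of $M\in W$ gives $M\tau\in U$. For $\lambda\in U^*$ we set $u_\lambda=\lambda(D^{k-1}u)$, so that $\tau\cdot\nabla u_\lambda=\lambda(D^ku\,\tau)$.

**Local regularizers.** Throughout, $F:W\to\mathbb R$ is convex and satisfies

$$c|M|-C\le F(M)\le C(1+|M|^p)\tag{1}$$

for some $c>0$ and $1\le p<\infty$. When $D^ku$ is a finite measure, its singular part is charged in $R$ through the recession function $F^\infty\ge c|\cdot|$. Elsewhere on $L^1$ we set $R=+\infty$.

Let $K$ be the space of polynomials of degree less than $k$. The functional $R$ is convex and lower semicontinuous on $L^1$ [5, Thm. 2.34], and its level sets are compact in $L^1/K$. It is continuous on $X=W^{k,p}(\Omega;V)$.

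We say that $F$ *splits* if there is a nontrivial decomposition $V=V_1\oplus V_2$ such that $F(M_1+M_2)=F_1(M_1)+F_2(M_2)$ whenever $M_i$ takes values in $V_i$. Otherwise $F$ is *irreducible*.

We say that $F$ is of *total variation type* if $k=1$, $\dim V=1$ and $F(M)=a+N(M-M_0)$, with $N$ positively one-homogeneous.

**Atoms and flat directions.** A function $u$ with $R(u)<\infty$ is an *atom* if its class modulo $K$ is an extreme point of $\{R\le R(u)\}$. We set

$$\mathcal F(u)=\{v:\ R(u+v)+R(u-v)=2R(u)\},$$

$$\operatorname{flat}(A)=\{M\in W:\ F(A+M)+F(A-M)=2F(A)\}.$$

If $R(u\pm v)\le R(u)$, then $v\in\mathcal F(u)$.

**Vertices and edges.** By (1), the epigraph of $F$ contains no line. By Klee's theorem [19, part I], it is the sum of the convex hull of its extreme points and the convex cone generated by the directions of its extreme rays. We call the projections to $W$ of these points and directions the *vertices* and *edge directions* of $F$. If $A$ is a vertex, then $\operatorname{flat}(A)=\{0\}$. If an extreme ray starts above the vertex $A$ in the direction $B$, then $\operatorname{flat}(A+B)\subset\mathbb RB$.

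**Generic properties.** A property is *generic* if it holds on a dense $G_\delta$ set. We use Baire's theorem in the following form.

> **(B)** On a completely metrizable space, let $\Delta\ge0$ be upper semicontinuous, with infimum zero on every nonempty open set. Then $\Delta$ vanishes generically.

## 3 Converse representer theorems

### 3.1 Main result

**Theorem 1.** *Let $F$ be convex and irreducible, and assume (1).*

*(a) If $F$ is of total variation type, then $u-M_0x$ takes at most two values for every atom $u$.*

*(b) In every other case, a generic $u\in W^{k,p}(\Omega;V)$ is an atom. Moreover, there is a polynomial $q$, depending only on $F$, such that $\mathcal F(u)\subset\mathbb R(u-q)+K$ for generic $u$.*

Part (a) is the classical truncation argument [16, 9], recalled for contrast. All proofs are given in Section 6.

**Remark 1 (Two atoms).** In case (b), fix any $u\in X$. For generic $h\in X$, both $u+h$ and $u-h$ are atoms. Thus, when $F$ is a norm, every Sobolev function is a linear combination of two extreme points of the unit ball.

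**Remark 2 (Additional terms).** Adding to $R$ a convex function that is finite on $X$ can only reduce $\mathcal F(u)$. The last conclusion of (b) therefore persists under convex lower order or nonlocal terms.

### 3.2 Consequences for the solutions

**Corollary 1.** *In case (b), let $u_0\in L^1(\Omega;V)$ and $\varepsilon>0$. There is a problem $(\mathcal P)$ with a single real-analytic kernel whose solution set is $u+K$, with $\|u-u_0\|_{L^1}<\varepsilon$.*

So no change of dictionary can restore a description of the solutions by a bounded number of polynomial pieces. The next statement makes this precise and does not assume irreducibility.

**Corollary 2.** *Let $F$ be convex and satisfy (1). The following are equivalent.*

*(i) There is an integer $n$ such that every feasible problem $(\mathcal P)$ with one analytic kernel has a piecewise polynomial solution with at most $n$ measurable pieces and degree at most $n$.*

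*(ii) One has $k=1$ and, in a suitable basis of $V$, the integrand $F$ is a sum of integrands of total variation type, one for each channel.*

### 3.3 The case of the total generalized variation

For scalar $u$ and $\alpha,\beta>0$, let

$$\mathrm{TGV}(u)=\inf_w\ \alpha|Du-w|(\Omega)+\beta|\mathcal Ew|(\Omega).$$

Here $w$ ranges over the fields of bounded deformation, $\mathcal Ew$ is the symmetrized gradient, and the first norm is Euclidean. The level sets are compact in $L^1$ modulo affine functions [8], which now play the role of $K$. On an interval, the atoms are explicit piecewise affine functions [17].

**Theorem 2.** *Let $d\ge2$. For every $u_0\in C_c^\infty(\Omega)$ there are atoms $u_n$ of $\mathrm{TGV}$ such that*

$$u_n\to u_0\ \text{ in }L^1,\qquad \mathrm{TGV}(u_n)\to\alpha\int_\Omega|\nabla u_0|.$$

*In particular, the atoms are dense in $L^1$, and the conclusion of Corollary 1 holds for $\mathrm{TGV}$.*

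The absolutely continuous part of the gradient of these atoms is a small rotation field. Functions with such gradients exist by a theorem of Alberti [1]. The new point is that the rotation makes them extremal.

### 3.4 What remains of sparsity

**Theorem 3.** *Let $V=\mathbb R$, let the kernels be bounded and real-analytic on $\Omega$, and let $u$ be any solution of $(\mathcal P)$. Denote by $M(x)$ the density of the absolutely continuous part of $D^ku$.*

*(a) If $F(M)=\sum_{|\gamma|=k}|M_\gamma|$, then at almost every $x$ some entry of $M(x)$ vanishes.*

*(b) If $k=2$ and $F$ is the nuclear norm, then at almost every $x$ the matrix $M(x)$ is neither positive definite nor negative definite.*

## 4 Application to some popular regularizers

**Higher order total variations.** For scalar signals every integrand is irreducible. Theorem 1(b) therefore applies to every norm of $D^ku$ with $k\ge2$, including all Hessian–Schatten norms. Any $p<\infty$ is allowed, so there are dense families of atoms of class $C^{k-1}$ with $D^ku$ absolutely continuous.

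**Color images.** Let $k=1$ and $\dim V\ge2$. If a norm $F$ splits, so does the norm $b\mapsto F(b\otimes e_1)$. For a Schatten norm the latter is Euclidean, so all Schatten total variations fall under case (b).

The coupling $F(M)=\sum_a\max_i|M_{ia}|$ of [13] shows how the answer depends on the number of channels. With two channels it is a sum of scalar total variations of $u_1\pm u_2$, and the atoms take two values. With three channels it is irreducible, because a plane and a line through the center of a cube contain at most six vertices. A generic image is then an atom.

**Smoothed total variations.** The Huber function is not of total variation type. A generic function is an atom for it, however small the smoothing parameter.

**$\ell^1$ analysis priors.** If $L$ is injective on $\mathbb R^n$, then $Lu$ has at least $n-1$ zero entries at each extreme point of $\{\|Lu\|_1\le1\}$; compare [6, §4.1.3]. On a grid, this means about one vanishing derivative per pixel.

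For $k\ge2$ this count fails for continuum atoms. By Theorem 1 and observation (3) below, a generic function is an atom whose derivatives of order $k$ are all nonzero almost everywhere. Theorem 3 shows that the count does hold for solutions with analytic kernels.

## 5 Conclusion

Among local regularizers satisfying (1), a bound on the number of pieces in terms of the number of measurements characterizes sums of scalar total variations. This also limits the design principle of [6], which builds a regularizer from the convex hull of the desired signals. If these signals are splines with a bounded number of pieces, the resulting regularizer belongs to our class only when it is such a sum.

Our classification does not cover integrands that are noncoercive or take the value $+\infty$. For the total generalized variation, we have not determined whether the extreme points are dense in the whole unit ball. Theorem 2 gives the density of their multiples.

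## 6 Proofs of Section 3

### 6.1 Proof of Theorem 1

Subtracting a polynomial $q$ from $u$ and a constant from $F$, we may assume that $0$ is a vertex and that $F(0)=0$.

In case (a), $R$ is then positively homogeneous. Let $u$ be a nonconstant atom, and let $t$ lie strictly between its essential bounds. By the coarea formula,

$$R(u)=R(\min(u,t))+R((u-t)_+),$$

and both terms are positive. Extremality gives $\min(u,t)=\kappa u+\text{const}$ with $0<\kappa<1$. So $u$ is constant on $\{u<t\}$ and on $\{u\ge t\}$.

The rest of this subsection proves (b).

**Step 1: compactness.**

**Lemma 1.** *For $u\in X$, one has $v\in\mathcal F(u)$ if and only if $v\in W^{k,1}$ and $D^kv\in\operatorname{flat}(D^ku)$ almost everywhere. In that case $|D^kv|\le C(1+|D^ku|^p)$.*

*If $u_n\to u$ in $X$ and $v_n\in\mathcal F(u_n)$, then a subsequence of $(v_n)$ converges weakly in $W^{k,1}$, modulo $K$, to an element of $\mathcal F(u)$.*

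*Proof.* The absolutely continuous contribution to $R(u+v)+R(u-v)-2R(u)$ has a nonnegative integrand. The singular contribution is at least $2c$ times the singular mass of $D^kv$. This gives the characterization.

For $M\in\operatorname{flat}(A)$, we have $2c|M|\le c|A+M|+c|A-M|\le2F(A)+2C$, which gives the bound.

The sequence $D^kv_n$ is thus equi-integrable. The Dunford–Pettis theorem and Poincaré's inequality provide a weak limit. It belongs to $\mathcal F(u)$ because $R$ is lower semicontinuous and $R(u_n)\to R(u)$. ∎

Call $u\in W^{k,\infty}$ *cellular* if $D^ku$ is constant on each cell of a finite arrangement of hyperplanes. Cellular functions are dense in $X$. Indeed, polynomials are dense, each polynomial is a finite sum of ridge functions $b\,h(n\cdot x)$, and $h^{(k)}$ is a uniform limit of step functions.

**Step 2: thin chains.** Fix $\lambda\in U^*$. Call a pair $(A,\tau)\in W\times(\mathbb R^d\setminus\{0\})$ *neutral* if

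$$\lambda(M\tau)=0\qquad\text{for all }M\in\operatorname{flat}(A).$$

Let $G_\lambda\subset U$ be the span of the tensors $A\tau$ over all neutral pairs. Neutrality is preserved when $\tau$ is multiplied by a nonzero number, so each element of $G_\lambda$ is a finite sum of such tensors. Every pair $(0,\tau)$ is neutral.

**Lemma 2.** *Let $M\in W$ and $\tau\ne0$ satisfy $M\tau\in G_\lambda$. There is a constant $C_0$ with the following property. For every segment $S=[a,a+T\tau]$, $T>0$, and every $\delta\in(0,1)$, there is a function $\psi$ such that:*

- *$\|\psi\|_{W^{k,\infty}(\mathbb R^d)}\le C_0$, and $\psi$ vanishes outside the $\delta$-neighborhood $S_\delta$ of $S$;*
- *if $v\in W^{k,\infty}(S_\delta)$ and $D^kv\in\operatorname{flat}(M+D^k\psi)$ almost everywhere, then $v_\lambda(a)=v_\lambda(a+T\tau)$.*

*Proof.* Write $M\tau=\sum A_i\tau_i$ with neutral pairs. After subdividing, we may assume $|\tau_i|<|\tau|$. Place disjoint translates of the oriented segments $[0,\tau_i]$ in the slab $\{0<x\cdot\tau<|\tau|^2\}$. Since $d\ge2$, they can be joined inside the slab into a simple polygonal arc from $0$ to $\tau$. Give each added edge the label $0$. After renumbering, the arc has edge vectors $\tau_j$ and labels $A_j$, all pairs $(A_j,\tau_j)$ are neutral, and

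$$\sum_j\tau_j=\tau,\qquad\sum_j(A_j-M)\tau_j=0.\tag{2}$$

Repeat the arc periodically. Thicken each edge into a polytope $Z_j$, the convex hull of the edge and of a small cube centered at its midpoint. If the cubes are small enough, two polytopes meet only at the common endpoint of consecutive edges. Since this is a periodic chain of polytopes, any two of its points $x,y$ are joined inside it by a polygonal path of length at most $C|x-y|$.

Scale the chain by $\eta=T/n$, and keep $n$ periods running from $a$ to $a+T\tau$. Call their union $Z$. The path constant is unchanged, and $Z\subset S_{\delta/2}$ for large $n$.

Define polynomials $\psi_j$ successively. We require that $D^k\psi_j=A_j-M$, and that the derivatives of order less than $k$ of consecutive polynomials agree at the common endpoint. These derivatives are set to zero at $a$. By (2), $D^{k-1}\psi_j$ returns to zero after each period, so it is $O(\eta)$ on $Z_j$. Integrating along the chain, all derivatives of order less than $k$ are bounded by $C_T\eta$ on $Z$.

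For $x\in Z_j$, let $J_x$ be the Taylor polynomial of order $k-1$ of $\psi_j$ at $x$. For $x\notin S_\delta$, let $J_x=0$. For large $n$ we have

$$|D^i(J_x-J_y)(y)|\le C|x-y|^{k-i},\qquad 0\le i<k,$$

with $C$ independent of $S$ and $\delta$. If $x,y\in Z$, this is Taylor's formula along a short path in $Z$. If only one of the two points lies in $Z$, then $|x-y|\ge\delta/2$, and it suffices that $C_T\eta$ be small compared with $\delta^k$.

Whitney's extension theorem [20, Ch. VI, Thm. 4] states that a bounded field of jets satisfying these inequalities on a closed set extends to $W^{k,\infty}(\mathbb R^d)$, with a norm bound independent of the set. Let $\psi$ be this extension.

In the interior of $Z_j$ we have $M+D^k\psi=A_j$. Neutrality gives $\tau_j\cdot\nabla v_\lambda=0$ there. The function $v_\lambda$ is continuous, so it is constant along each edge, hence along the whole arc. ∎

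**Step 3: pointwise constraints at generic functions.**

**Lemma 3.** *Let $t:W\to\mathbb R^d$ be bounded and continuous, with $M\,t(M)\in G_\lambda$ for all $M$. For generic $u\in X$, every $v\in\mathcal F(u)$ satisfies $t(D^ku)\cdot\nabla v_\lambda=0$ almost everywhere.*

*Proof.* For $\zeta\in C_c(\Omega)$, set

$$\Delta(u)=\sup_{v\in\mathcal F(u)}\Big|\int_\Omega\zeta\ t(D^ku)\cdot\nabla v_\lambda\Big|.$$

The integral passes to the limit along the sequences of Lemma 1, since $\nabla(v_n)_\lambda$ converges weakly in $L^1$ while $t(D^ku_n)$ is bounded and converges in measure. So $\Delta$ is upper semicontinuous.

Let $u$ be cellular. Consider a cell on which $D^ku=M$ and $\tau=t(M)\neq0$. Choose in it a sequence of closed segments parallel to $\tau$, lying on distinct lines and dense among all such segments.

Apply Lemma 2 to the first $n$ segments of every such cell. Use disjoint neighborhoods, contained in the cells, of total volume at most $1/n$. Adding the resulting functions to $u$ gives a sequence $u_n$ that is bounded in $W^{k,\infty}$ and converges to $u$ in $X$.

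Let $v_n\in\mathcal F(u_n)$. By Lemma 1, this sequence is bounded in $W^{k,\infty}$ modulo $K$. Along a subsequence, $(v_n)_\lambda$ therefore converges uniformly to some $v_\lambda$. The limit takes equal values at the two ends of each chosen segment. By density, $t(D^ku)\cdot\nabla v_\lambda=0$ almost everywhere. Hence $\Delta(u_n)\to0$.

We conclude by applying (B) to a countable dense family of functions $\zeta$. ∎

**Step 4: the role of irreducibility.** Let $\mathcal A\subset W$ be the union of the linear span of the vertices and the set of edge directions. Set

$$\mathcal B=\{A\tau:\ A\in\mathcal A,\ \tau\in\mathbb R^d\}.$$

By Klee's theorem $\mathcal A$ spans $W$, so $\mathcal B$ spans $U$.

**Lemma 4.** *(i) For every $\lambda$, the space $G_\lambda$ contains $\mathcal B\cap\ker\lambda$. It also contains $A\tau$ for every vertex $A$ and every $\tau$.*

*(ii) There is no nontrivial decomposition $U=U_1\oplus U_2$ with $\mathcal B\subset U_1\cup U_2$.*

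*Proof.* (i) If $A$ is a vertex, every pair $(A,\tau)$ is neutral. By linearity this takes care of the span of the vertices. Let $B$ direct an extreme ray issued from $A$, and suppose $\lambda(B\tau)=0$ with $\tau\neq0$. Then $(A+B,\tau)$ is neutral as well, so $B\tau\in G_\lambda$.

(ii) Suppose that such a decomposition exists, and let $\pi$ be the projection onto $U_1$ along $U_2$. For $A\in\mathcal A$, the subspace $A\mathbb R^d$ lies in $U_1$ or in $U_2$. The map $\tau\mapsto\pi(A\tau)$ is thus $A$ or $0$. By linearity, $\tau\mapsto\pi(M\tau)$ is a symmetric tensor for every $M\in W$.

Taking $M=b\otimes n^k$, symmetry yields

$$\pi(b\otimes n^{k-1})=(P_nb)\otimes n^{k-1}$$

for some linear map $P_n:V\to V$.

We claim that $P_n$ does not depend on $n\ne0$. This is clear if $k=1$. If $k\ge2$, take any $k+1$ pairwise nonparallel vectors $n_i$ in a plane. Up to a factor, their powers satisfy exactly one relation $\sum c_in_i^{k-1}=0$, and no $c_i$ vanishes. Applying $\pi$ gives $\sum c_i(P_{n_i}b)\otimes n_i^{k-1}=0$. So all the vectors $P_{n_i}b$ are equal, which proves the claim.

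Thus $\pi$ comes from a nontrivial decomposition $V=V_1\oplus V_2$. Let $W=W_1\oplus W_2$ be the induced one. Then $\mathcal A\subset W_1\cup W_2$, so the span of the vertices lies in one summand, say $W_1$.

Klee's theorem now gives $\operatorname{epi}F=C_1+C_2$, with convex sets $C_i\subset W_i\times\mathbb R$. Here $C_2$ is the cone generated by the directions of the extreme rays lying above $W_2$. Hence $F$ splits, with $F_i(M_i)=\inf\{s:(M_i,s)\in C_i\}$. This is a contradiction. ∎

**Step 5: flat directions are pointwise multiples of $D^ku$.** Choose a basis $\xi_1,\dots,\xi_s$ of $U$ in $\mathcal B$. If there is a nonzero vertex $A$, take $\xi_1$ of the form $A\tau$. Let $\lambda_1,\dots,\lambda_s$ be the dual basis.

Join two indices $i\ne j$ if some $\xi\in\mathcal B$ satisfies $\lambda_i(\xi)\lambda_j(\xi)\ne0$. By Lemma 4(ii), this graph is connected. For each edge choose such a $\xi$, and set

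$$\lambda_{ij}=\lambda_j(\xi)\lambda_i-\lambda_i(\xi)\lambda_j.$$

The kernel of $\lambda_{ij}$ is spanned by $\xi$ and the $\xi_l$ with $l\ne i,j$. The kernel of $\lambda_i$ is spanned by the $\xi_l$ with $l\neq i$. By Lemma 4(i), each of these finitely many forms $\lambda$ satisfies $\ker\lambda\subset G_\lambda$. Lemma 3 therefore applies to

$$t(M)=\frac{\lambda(Me_b)e_a-\lambda(Me_a)e_b}{1+|M|},\qquad1\le a<b\le d.$$

For generic $u$ and all $v\in\mathcal F(u)$, we obtain $\nabla v_\lambda\wedge\nabla u_\lambda=0$ almost everywhere.

We also need the following observation:

$$\text{if }\Sigma\subset W\text{ is closed and null, then generically }D^ku\notin\Sigma\text{ almost everywhere.}\tag{3}$$

Indeed, the measure of $\{D^ku\in\Sigma\}$ is upper semicontinuous on $X$. By Fubini's theorem, it vanishes after adding to $u$ almost any homogeneous polynomial of degree $k$.

Assume $s\ge2$. Let $\Sigma$ be the set of $M$ for which two of the linear forms $\tau\mapsto\lambda_i(M\tau)$ are dependent. For $M=b\otimes n^k+b'\otimes n'^k$, the wedge product of the forms $i$ and $j$ is

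$$\big(\lambda_i(\xi)\lambda_j(\xi')-\lambda_i(\xi')\lambda_j(\xi)\big)\,n\wedge n',\qquad\xi=b\otimes n^{k-1},\quad\xi'=b'\otimes n'^{k-1}.$$

Both factors are nonzero polynomials in $(b,n,b',n')$. So $\Sigma$ is a proper algebraic set, and (3) applies.

For generic $u$, the gradients $\nabla u_{\lambda_i}$ are thus pairwise independent almost everywhere, and $\nabla v_{\lambda_i}=f_i\nabla u_{\lambda_i}$ for some scalar functions $f_i$. The relation for $\lambda_{ij}$ forces $f_i=f_j$. Since the graph is connected,

$$D^kv=f\,D^ku\quad\text{almost everywhere, for some scalar function }f.\tag{4}$$

**Step 6: conclusion.** Suppose first that $F$ has a nonzero vertex. Then $G_{\lambda_1}$ contains both $\ker\lambda_1$ and $\xi_1$, so it equals $U$. Lemma 3 with constant $t$ gives $\nabla v_{\lambda_1}=0$ for generic $u$ and all $v\in\mathcal F(u)$. This implies $v\in K$, directly if $s=1$ and by (4) if $s\ge2$. So $u$ is an atom.

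Suppose now that $0$ is the only vertex. Then $F$ is positively homogeneous, and positive away from $0$. Since it is not of total variation type, we have $s\ge2$. Flatness forces $|f|\le1$ in (4). For generic $u$, the set $\mathcal F(u)$ is therefore contained in

$$\mathcal F_e(u)=\{v:\ D^kv=fD^ku,\ |f|\le1\}.$$

This is the set of flat directions for the Euclidean norm. By Lemma 1, applied to that norm, the function

$$\Delta(u)=\sup_{v\in\mathcal F_e(u)}\operatorname{dist}_{L^1}\big(v,[-1,1]u+K\big)$$

is upper semicontinuous.

Cellular functions with $D^ku\notin\Sigma$ are dense. Let $u$ be one of them, and let $v\in\mathcal F_e(u)$. On a cell, the vectors $\nabla u_{\lambda_1}$ and $\nabla u_{\lambda_2}$ are constant and independent, and their products with $f$ are gradients. Hence $\nabla f\wedge\nabla u_{\lambda_i}=0$ for $i=1,2$, and $f$ is constant on the cell.

Across a facet, the tangential derivatives of $u_{\lambda_i}$ and $v_{\lambda_i}$ match. By independence, those of $u_{\lambda_1}$ and $u_{\lambda_2}$ do not all vanish. So $f$ is constant on $\Omega$, and $\Delta(u)=0$.

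By (B), $\mathcal F(u)\subset\mathbb Ru+K$ for generic $u$. If $v=\kappa u$ modulo $K$ and $R(u\pm v)\le R(u)$, homogeneity gives $\kappa=0$ or $u\in K$. In both cases $v\in K$, so $u$ is an atom. ∎

### 6.2 Proof of Corollary 1

We only use that $R$ is convex, that its level sets are compact modulo $K$, and that its atoms are dense in $L^1$. Choose an atom $u_1$ within $\varepsilon/2$ of $u_0$, and let $\mathcal C=\{R\le R(u_1)\}/K$.

Let $(\psi_j)$ span the polynomials that are $L^2$-orthogonal to $K$. They separate the points of $L^1/K$. Scale them so that $|\psi_j|\le2^{-j}$ on the complex ball of radius $j$. The map $u\mapsto(\int\psi_j\cdot u)_j$ is an affine homeomorphism of $\mathcal C$ onto a compact convex subset of $\ell^2$.

In such a set, every extreme point is a limit of exposed points [19, part II]. So there are a function $u$ within $\varepsilon/2$ of $u_1$ and a sequence $a\in\ell^2$ such that the class of $u$ is the only maximizer on $\mathcal C$ of $z\mapsto\int\varphi\cdot z$, where $\varphi=\sum a_j\psi_j$. This kernel is entire and orthogonal to $K$.

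Take $y=\int\varphi\cdot u$. Any feasible $z$ with $R(z)\le R(u)$ has its class in $\mathcal C$, hence belongs to $u+K$. ∎

### 6.3 Proof of Corollary 2

Split $F$ into irreducible summands, so that $R(u)=\sum R_i(u_i)$.

Assume (i), and suppose that one summand is not of total variation type. Apply Corollary 1 to that component. Piecewise polynomials with $n$ pieces and bounded degree are then dense in $L^1$.

Approximating $e^{x_1}b$, with $b\neq0$, we find polynomials of bounded degree that are within $o(1)$ of it on sets of measure at least $|\Omega|/(2n)$. They are bounded, since otherwise a normalized limit would vanish on a set of positive measure. A limit polynomial then equals $e^{x_1}b$ on a set of positive measure, which is impossible.

Assume (ii). After subtracting a linear function from $u$ and a constant from $R$, the regularizer is positively homogeneous. If $y=0$, or if the kernel is not orthogonal to the constants, a constant is a solution. Otherwise, take an extreme point of the unit ball that maximizes $\operatorname{sign}(y)\Phi$. A multiple of it is a solution. By additivity this extreme point has only one nonconstant channel, and that channel takes two values by Theorem 1(a). So (i) holds with $n=2$. ∎

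### 6.4 Proof of Theorem 2

We may assume $0\in\Omega$. Fix $\varepsilon>0$ and let $w=\varepsilon(-x_2,x_1,0,\dots,0)$. For $u\in BV(\Omega)$, write $Du=\nabla u\,dx+D^su$ and set $\theta_u=Du-w\,dx$.

Equip $BV(\Omega)$ with the topology of convergence in $L^1$ together with convergence of $|\theta_u|(\Omega)$. This space is completely metrizable, because the graph of a lower semicontinuous function is a $G_\delta$ set. Convergence in it implies narrow convergence of $|\theta_u|$.

Let $\mathcal D=C_c^\infty(\Omega)$ if $d=2$, and $\mathcal D=C_c^\infty(\Omega)+\mathbb Rx_3$ if $d\ge3$. We apply (B) on the closure $Y$ of $\mathcal D$.

**Step 1: generically, $\theta_u$ is rigid.** Let $T(u)$ be the set of vector measures $\mu$ with constant curl such that

$$|\theta_u+\mu|(\Omega)+|\theta_u-\mu|(\Omega)=2|\theta_u|(\Omega).$$

By strict convexity of the Euclidean norm, such a measure has the form $\mu=f\theta_u$ with $|f|\le1$.

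If $u_n\to u$ in $Y$, weak-* limits of elements of $T(u_n)$ belong to $T(u)$. Fix a norm that metrizes weak-* convergence on bounded sets. The largest distance from a point of $T(u)$ to $[-1,1]\theta_u$ is then upper semicontinuous. We show that it vanishes on a dense set.

Let $u\in\mathcal D$. If $d\ge3$, assume also that $\partial_3u\ne0$ almost everywhere, which is achieved by adding an arbitrarily small multiple of $x_3$. Write $\theta$ for the smooth density of $\theta_u$, and set

$$Z=(-\theta_2,\theta_1,0,\dots,0)=(\varepsilon x_1-\partial_2u,\ \varepsilon x_2+\partial_1u,\ 0,\dots,0).$$

Then $\operatorname{div}Z=2\varepsilon$. For $\mu=f\theta\in T(u)$, the distribution $\operatorname{div}(fZ)=\partial_2\mu_1-\partial_1\mu_2$ is a constant, say $2\varepsilon\kappa$. The bounded function $g=f-\kappa$ thus satisfies $\operatorname{div}(gZ)=0$.

Near $\partial\Omega$ we have $Z=\varepsilon(x_1,x_2,0,\dots,0)$. Extend $Z$ by this formula, and let $\Psi_t$ be its flow. By convexity, the backward flow preserves the nonempty open set

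$$\Omega_0=\{x\in\Omega:\ (0,0,x_3,\dots,x_d)\in\Omega\}.$$

For $\zeta\in C_c^\infty(\Omega_0)$ and $t\ge0$, the function $\zeta\circ\Psi_t$ is therefore a test function. The equation for $g$ shows that $\int g\,(\zeta\circ\Psi_t)$ does not depend on $t$. Hence

$$\Big|\int g\zeta\Big|\le\|g\|_\infty\,e^{-2\varepsilon t}\|\zeta\|_{L^1}\longrightarrow0,$$

and $g=0$ on $\Omega_0$. If $d=2$, then $\Omega_0=\Omega$.

If $d\ge3$, the curl of $g\theta$ is constant and vanishes on $\Omega_0$, so it vanishes everywhere. In the first three variables,

$$0=\operatorname{div}(\theta\times g\theta)=g\,\theta\cdot\operatorname{curl}\theta=-2\varepsilon g\,\partial_3u.$$

So $g=0$ on $\Omega$ in this case too. By (B), $T(u)=[-1,1]\theta_u$ for generic $u\in Y$.

**Step 2: generically, $\theta_u$ is singular.** The function

$$\Delta(u)=\int_\Omega\min(1,|\nabla u-w|)=\inf_{\zeta\in C(\overline\Omega;[0,1])}\Big(\int\zeta\,d|\theta_u|+\int(1-\zeta)\,dx\Big)$$

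is upper semicontinuous on $Y$.

Let $u\in\mathcal D$ and $\eta>0$. Cover $\Omega$, up to measure $\eta$, by finitely many disjoint cubes $Q\subset\Omega$ on which $\nabla u-w$ is within $\eta$ of a constant $p_Q\ne0$. Take $\chi_Q\in C_c^\infty(Q;[0,1])$ equal to $1$ on a fraction $1-\eta$ of $Q$. Take a smooth periodic function $h$ with $h'\ge-1$, and with equality on a fraction $1-\eta$ of the period. Set

$$u_n=u+\frac1n\sum_Q\chi_Q\,h(np_Q\cdot x)\in\mathcal D.$$

On $Q$, the field $\nabla u_n-w$ is within $\eta+O(1/n)$ of $(1+\chi_Qh'(np_Q\cdot x))\,p_Q$. The scalar factor is nonnegative and tends weakly to $1$. It vanishes outside a fraction $O(\eta)$ of $Q$. For large $n$, the mass of $\theta_u$ therefore changes by $O(\eta)$, and $\Delta(u_n)=O(\eta)$.

By (B), a generic $u\in Y$ satisfies $\nabla u=w$ almost everywhere, that is, $\theta_u=D^su$.

**Step 3: these functions are atoms.** For every $z\in BV(\Omega)$,

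$$\mathrm{TGV}(z)=\alpha|D^sz|(\Omega)+J(\nabla z),\qquad J(g)=\inf_{w'}\ \alpha\|g-w'\|_{L^1}+\beta|\mathcal Ew'|(\Omega).$$

Moreover, $J(g)=0$ exactly when $\mathcal Eg=0$, that is, when $g$ is an infinitesimal rigid motion.

Let $u$ have both generic properties. Then $\mathrm{TGV}(u)=\alpha|\theta_u|(\Omega)$, which is positive because $w$ is not a gradient.

Suppose $\mathrm{TGV}(u\pm v)\le\mathrm{TGV}(u)$. The singular parts alone contribute at least $2\,\mathrm{TGV}(u)$ to the sum, so they contribute exactly this amount and $J(w\pm\nabla v)=0$. Thus $\nabla v$ is a rigid motion, the measure $D^sv$ has constant curl, and $D^sv\in T(u)$.

It follows that $D^sv=\kappa D^su$. Then $D(v-\kappa u)$ is both a gradient and a rigid motion, so $v-\kappa u$ is affine. Homogeneity forces $\kappa=0$, and $u$ is an atom.

Such atoms approximate $u_0$ in $Y$, so their energies tend to $\alpha\int|\nabla u_0-w|$. Letting $\varepsilon\to0$ gives the required sequence. The last assertion follows from Section 6.2. ∎

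### 6.5 Proof of Theorem 3

The optimal value of $(\mathcal P)$ is a finite convex function of $y$ on the range of $\Phi$. A subgradient gives $\varphi\in\operatorname{span}(\varphi_i)$ such that $u$ minimizes $z\mapsto R(z)-\int\varphi z$. If $\varphi=0$, then $D^ku=0$ and there is nothing to prove. Otherwise $\varphi\ne0$ almost everywhere, by analyticity.

Suppose that the conclusion fails on a set of positive measure. By the differentiation theory of $BV$ functions [5, §3.7], we can choose a point of this set, say $0$, with $\varphi(0)\ne0$, and a polynomial $q$ with $D^kq=M(0)$, such that $z=u-q$ satisfies

$$|D^jz|(B_r)=o(r^{d+k-j}),\qquad0\le j\le k.\tag{5}$$

Changing signs if necessary, assume $\varphi(0)>0$.

Near $D^kq$, the norm $F$ coincides with a linear form $\ell$. The function $G=F-\ell$ is nonnegative and sublinear, and it vanishes on a ball of radius $\delta>0$ around $D^kq$. Let $\nu$ be the measure $G(D^ku)$. By (5), $\nu(B_r)=o(r^d)$. A compactly supported perturbation of $u$ changes $R(u)$ and $\nu(\Omega)$ by the same amount.

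**Step 1: a pointwise bound.** Set $I_\rho(x)=\rho^{-1}\int_{B_{2\rho}}|x-x'|^{1-d}\,d\nu(x')$. We claim that, for $\varepsilon\in(0,1)$ and $\rho$ small depending on $\varepsilon$,

$$|D^jz|\le C\rho^{k-j}(\varepsilon+I_\rho)\quad\text{almost everywhere on }B_\rho,\qquad j<k,\tag{6}$$

with $C$ independent of $\varepsilon$.

In case (a), let $g$ be a derivative of $z$ of order $k-1$. The signs of the entries of $D^kq$ determine an orthant of vectors $\tau$ for which $\partial_\tau g\ge-C|\tau|(dx+\nu)$. Integrate this inequality along the segments $[x,x\pm\tau]$. Then average over $\tau\in\varepsilon\rho B'$, where $B'$ is a fixed ball contained in the orthant and in $B_1$. This gives

$$|g(x)|\le C(\varepsilon\rho)^{-d}\int_{B_{2\rho}}|g|+C\rho\,(\varepsilon+I_\rho(x)).$$

In case (b), let $\sigma=\pm1$ be the sign of $D^2q$. Then $\sigma D^2z(\tau,\tau)\ge-C|\tau|^2(dx+\nu)$ for all $\tau$. The same argument bounds $|\nabla z(x)|$, if $B'$ is chosen in a fixed finite family so that $\sigma\tau\cdot\nabla z(x)\ge c|\nabla z(x)|$ on $B'$.

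In both cases, (5) now yields (6) for $j=k-1$. The lower orders follow by induction from the potential form of Poincaré's inequality, using (5) and the bound

$$\int_{B_\rho}|x-x'|^{1-d}I_\rho(x')\,dx'\le C\rho\,I_\rho(x).$$

The weak type estimate $|\{\rho I_\rho>t\}|\le C(\nu(B_{2\rho})/t)^{d/(d-1)}$ for the Riesz potential [20, Ch. V] also gives

$$\int_{B_\rho}(I_\rho-\varepsilon)_+\le C_\varepsilon\Big(\frac{\nu(B_{2\rho})}{\rho^d}\Big)^{\frac1{d-1}}\nu(B_{2\rho})=o(1)\,\nu(B_{2\rho}).\tag{7}$$

**Step 2: a competitor.** Fix $N$ with $2N>d+k$. Let $\chi$ be a cutoff function supported in $B_{r_0}$, with $0\le\chi\le1$ and $\chi=1$ on $B_{r_0/2}$. For $r\ll r_0$, set

$$\omega=(1+|x|^2/r^2)^{-N},\qquad\eta=\chi\omega,\qquad\tilde u=u-\eta\,(z-\varepsilon r^k).$$

Then $D^k\tilde u=(1-\eta)D^ku+\eta D^kq+e$, where $e$ collects the terms with derivatives of $\eta$. By sublinearity,

$$G(D^k\tilde u)\le(1-\eta)\nu+C(|e|-\delta\eta)_+.$$

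Outside $B_{r_0/4}$, the $L^1$ norm of $e$ is $O(r^{2N})$. Cover $B_{r_0/4}$ by $B_r$ and the shells $B_\rho\setminus B_{\rho/2}$, with $\rho=2^lr\le r_0/2$. Since $|D^i\omega|\le C(r+|x|)^{-i}\omega$, the bound (6) gives $|e|\le C_1\eta\,(\varepsilon+I_\rho)$ on each of these sets.

Fix $\varepsilon$ so that $2C_1\varepsilon\le\delta$. By (7), the integral of $C(|e|-\delta\eta)_+$ over these sets is at most

$$o(1)\sum_l2^{-2Nl}\nu(B_{2^{l+1}r})\le o(1)\int_{B_{r_0}}\omega\,d\nu.$$

Here $o(1)\to0$ as $r_0\to0$, uniformly in $r$. Fix $r_0$ so that this factor is at most $1$ and $\varphi\ge\varphi(0)/2$ on $B_{r_0}$. Since $\omega-\eta=O(r^{2N})$, we obtain

$$R(\tilde u)\le R(u)+O(r^{2N}).$$

On the other hand, (5) and $2N>d+k$ give $\int\eta|z|=o(r^{d+k})$. Hence $\int\varphi(\tilde u-u)\ge c\,r^{d+k}$ for small $r$. This contradicts the minimality of $u$. ∎
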